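\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Self-dithering in data-driven control of unstable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a long record can replace fine quantization in data-driven control of a controllable linear system.
The experiment is open loop and noise-free, and the states pass through a prescheduled uniform quantizer with an arbitrary error bound $\delta$.
If every state coordinate sees an exponentially unstable mode, the plant generates its own dither: under any uniformly persistently exciting input, and for almost every initial state, the set of models consistent with $T$ samples has radius $O(\log^2T/T)$.
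For hyperbolic plants with strict prior norm bounds, the mode condition is needed to cover all $\delta$, and the rate is optimal up to logarithms.
Under random binary inputs, the radius tends to zero almost surely from \emph{every} initial state, unless the nondecaying modes seen by some coordinate form a Pisot set of algebraic integers.
For scalar plants and saddles with distinct eigenvalues, under the same hyperbolicity and strictness assumptions, every such exception causes failure for some input matrix, $\delta$, and initial state.
Finally, for hyperbolic plants satisfying the mode condition, with a periodic exciting input and a uniformly random initial state, semidefinite programs certify a stabilizing gain from $O(\delta\log^3\delta)$ samples as $\delta\to\infty$, at any fixed confidence.
\end{abstract}

\section{Introduction}
Direct data-driven methods compute a controller from a sufficiently excited trajectory \cite{Willems,Informativity}.
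With inexact data, their guarantees typically require errors that are small relative to the excitation \cite{PersisTesi,Bisoffi}, and for energy-bounded process noise some such restriction is unavoidable \cite{Peregudin}.
Quantized data are considered in \cite{Miller,Takaki,LY}.
In the design stage of Li and Yang \cite{LY}, the plant runs in open loop while an expanding quantizer keeps the error below a prescribed $\delta$.
For a fixed record length, they show that a semidefinite program (SDP) gives a certified stabilizing gain once $\delta$ is small enough.

This suggests exchanging the two limits: if $\delta$ is fixed, and possibly much larger than the input, does a long enough record suffice?
The certificate of \cite{LY} fails at every length when $\delta$ is large and the prior bound on the state matrix is strict (Section~\ref{sec:ddc}).
Statistical results do not settle the question either.
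Identification from quantized outputs usually relies on noise, or on inputs that sweep across the thresholds \cite{WangZhangYin,Shi}.
Set-membership estimates converge \cite{Bai}, at rate $\tilde O(1/T)$ for bounded trajectories \cite{LiYu}, when independent disturbances approach their bounds often enough.
Here the error is a deterministic function of the state, and the input may be tiny.

The mechanism we use has precedents.
Delchamps \cite{Delchamps} observed that instability helps to recover the state of a \emph{known} system from a quantized record.
Equidistribution of quantization errors has been established for sigma-delta modulators, also under one-bit dither \cite{Gray,Pamarti}.
Pisot numbers are the classical exceptions to Fourier decay of random sums $\sum\pm\lambda^{-j}$, by work of Erd\H{o}s and Salem \cite{Salem}.
To our knowledge, these ideas have not been used to determine what a quantized record reveals about an unknown plant.

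We obtain three results for controllable plants in noise-free open-loop experiments.

First, suppose every coordinate sees an eigenvalue outside the closed unit disk and the input is uniformly persistently exciting.
Then the plant is identified at every $\delta$ from almost every initial state.
For hyperbolic plants with strict prior bounds, this condition is necessary, and the error decays like $\delta/T$ up to logarithms.

Second, under random binary inputs, identification from every initial state is governed by arithmetic.
For example, a scalar pole $a$ with $1<|a|<\alpha$, where $\alpha$ is the prior bound, permits it for all $\delta$ and all nonzero input gains exactly when $|a|$ is not a Pisot number.
The example of \cite{LY}, whose unstable pole is the golden ratio, is one of the exceptions.

Third, for hyperbolic plants satisfying the mode condition and a periodic exciting input, we turn a long coarse record into a short record with a certified small error.
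The SDP of \cite{LY} then applies at every $\delta$, for almost every initial state.

Section~\ref{sec:pre} sets up the problem, and Sections~\ref{sec:ae}--\ref{sec:ddc} prove these results in order.
Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle t\rangle$ for the distance from $t$ to $\Z$, and $\sigma$ for the forward shift on sequences.
A matrix is \emph{hyperbolic} if it has no eigenvalue of modulus one.
Positive constants $c,C$ may change from line to line.
Unless stated otherwise, they may depend on the plant, the prior bounds, and the input, but not on $\delta$, the record length, the initial state, or any accuracy or confidence parameter.

\section{Problem formulation}\label{sec:pre}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0,
\end{equation}
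with $x(k)\in\R^n$, $u(k)\in\R^m$, and $(A,B)$ controllable.
The triple $(A,B,x_0)$ is unknown and belongs to the known set
\[
\Theta:=\{(A',B',x_0'):\|A'\|\le\alpha,\ \|B'\|\le\beta,\ \|x_0'\|_\infty\le E_0\}.
\]
The input satisfies $\|u(k)\|\le\bar u$ and does not depend on $x_0$ or on the measurements.

\subsection{Quantization scheme}
We use the data-independent schedule of \cite{LY}:
\[
E_{k+1}:=\alpha\sqrt n\,E_k+\beta\bar u,\qquad N_k:=\lceil E_k/\delta\rceil,\qquad \delta_k:=E_k/N_k\le\delta .
\]
Every trajectory from $\Theta$ lies in $[-E_k,E_k]^n$ at time $k$.
Each side of this cube is divided into $N_k$ equal intervals, and the center $\hat x(k)$ of the cell containing $x(k)$ is reported.
The interior endpoints, called \emph{thresholds}, are $2\delta_k$ apart and belong to $\delta_k\Z$.
If $E_k\ge\delta$, in particular if there is any threshold, then $\delta_k\ge\delta/2$.
Moreover,
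\begin{equation}\label{eq:step}
|1/\delta_k-1/\delta|\le 1/E_k .
\end{equation}

The \emph{phase} of coordinate $i$ at time $k$ is $(x_i(k)+E_k)/(2\delta_k)$ modulo one.
Time $k$ is an \emph{upper $p$-hit} if the phase lies in $(1-p,1)$, and a \emph{lower $p$-hit} if it lies in $(0,p)$.
At such a time, $x_i(k)$ is within $2\delta p$ of the corresponding end of its interval.

\subsection{Consistent models and visible modes}
Let $x(k;\theta)$ be the trajectory of $\theta\in\Theta$.
Let $\Sigma_T$ be the set of $\theta\in\Theta$ for which $x(k;\theta)$ lies in the closure of the reported cell for all $k\le T$.
These sets are compact and nested. Define
\[
r_T:=\max_{(A',B',x_0')\in\Sigma_T}\bigl\|[\,B'-B\ \ A'-A\,]\bigr\| .
\]
The plant is \emph{identified} if $r_T\to0$.
In that case, any gain that stabilizes $(A,B)$ stabilizes all models in $\Sigma_T$ for large $T$.

Coordinate $i$ \emph{sees} an eigenvalue $\lambda$ of $A$ if some generalized eigenvector for $\lambda$ has a nonzero $i$th entry.
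Let $\Lambda_i$ be the set of eigenvalues with $|\lambda|\ge1$ seen by coordinate $i$.
The \emph{mode condition} is
\begin{equation}\tag{U}\label{eq:U}
\text{each $\Lambda_i$ contains an eigenvalue of modulus greater than one.}
\end{equation}
It holds for almost every $A$ with spectral radius greater than one.

\section{Identification from almost every initial state}\label{sec:ae}
In this section, the input is fixed and $x_0$ is uniform on $[-E_0,E_0]^n$.
For a failure probability $\kappa\in(0,1)$, put
\[
\ell:=\log\bigl(T(\delta+\delta^{-1})/\kappa\bigr).
\]
Then $2T$, $1/\kappa$, $\delta$, and $1/\delta$ are all at most $e^\ell$.

\subsection{Excitation and dither}
\begin{dfn}
A finite input sequence is \emph{persistently exciting (PE)} if its Hankel matrix with $n+1$ block rows has full row rank.
An infinite input is \emph{uniformly PE} if, for some $T_0$, all its windows of length $T_0$ are PE and the smallest singular values of their Hankel matrices are bounded away from zero.
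\end{dfn}

The following is a form of the robust fundamental lemma \cite{Coulson}.

\begin{lem}\label{lem:pe}
For a uniformly PE input, every $k$, and every $\Delta\in\R^{n\times(m+n)}$,
\[
\max_{k\le j<k+T_0}\left\|\Delta\begin{bmatrix}u(j)\\x(j)\end{bmatrix}\right\|\ge c\|\Delta\| .
\]
\end{lem}
\begin{proof}
It suffices to treat one row $[\,\eta\ \ \zeta\,]$.
Let $y=\eta u+\zeta x$, and let $\chi_A$ be the characteristic polynomial of $A$.
The Cayley--Hamilton theorem gives $\chi_A(\sigma)y=R(\sigma)u$, where $R(z)=\chi_A(z)(\eta+\zeta(zI-A)^{-1}B)$ has degree at most $n$.
By controllability, the linear map $(\eta,\zeta)\mapsto R$ is injective.
The bound on the Hankel matrix therefore bounds the norm of $y$ on the window from below by $c\|[\,\eta\ \ \zeta\,]\|$.
\end{proof}

Let $a_i(k)^\top$ be row $i$ of $A^k$.
Under \eqref{eq:U}, the Jordan form shows that $\|a_i(k)\|_\infty$ is comparable to $(k+1)^{\nu_i}\rho_i^k$ for some $\nu_i\ge0$ and $\rho_i>1$.
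Hence there is $\rho\in(1,\alpha]$ with
\begin{equation}\label{eq:grow}
\|a_i(k+j)\|_\infty\ge c\rho^j\|a_i(k)\|_\infty\qquad\text{for all }i\text{ and all }j,k\ge0 .
\end{equation}
As with lacunary sequences, this growth makes well-separated phases almost independent.

\begin{lem}\label{lem:dither}
Assume \eqref{eq:U}. Fix a coordinate, a side (upper or lower), $p\in(0,1]$, and an integer $G\ge1$.
For times $G\le k_1<k_2<\dots\le T$ with gaps at least $G$, the joint law of the indicators of $p$-hits is within total variation distance $CT^2(1+\delta)\rho^{-G}$ of that of independent Bernoulli$(p)$ variables.
\end{lem}
\begin{proof}
If $E_G<\delta$, then $\delta\rho^{-G}\ge E_0$ and the claim is trivial.
Otherwise $\delta/2\le\delta_{k_l}\le\delta$ for all $l$.
Put $f_l:=E_0\|a_i(k_l)\|_\infty/\delta_{k_l}$.
Along a segment that crosses the cube of initial states parallel to an axis, the unreduced phase at time $k_l$ is affine and varies by at most $f_l$, with equality for some axis.
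By \eqref{eq:grow}, $1/f_l\le C\delta\rho^{-G}$ and $f_j/f_l\le C\rho^{-G}$ for $j<l$.

Fix $l$ and a segment parallel to the axis that gives equality.
It splits into at most $1+\sum_{j<l}2(f_j+1)$ pieces on which the first $l-1$ indicators are constant.
On each piece, the length of the set where the $l$th indicator is one differs from $p$ times the length of the piece by at most one period.
A period is a fraction $1/f_l$ of the segment.
By Fubini's theorem, replacing the $l$th indicator by an independent Bernoulli variable changes the law of the first $l$ indicators by at most
\[
\frac{1+\sum_{j<l}2(f_j+1)}{f_l}\le CT(1+\delta)\rho^{-G}.
\]
Summing over $l$ gives the claim.
\end{proof}

\subsection{Convergence rate and its limits}
Under \eqref{eq:U}, no relation between $\delta$ and the size of the input is needed.

\begin{thm}\label{thm:rate}
Assume \eqref{eq:U} and a uniformly PE input.
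There is $C$ such that, for all $\delta>0$, $\kappa\in(0,1)$, and $T\ge C\ell^2$,
\[
r_T\le C\delta\ell^2/T
\]
with probability at least $1-\kappa$.
Consequently, for each $\delta>0$, we have $r_T=O(\log^2T/T)$ for almost every $x_0$.
\end{thm}

The bound covers all of $(A,B)$, including stable modes whose amplitude stays far below one cell.
The next theorem gives the matching obstructions.

\begin{thm}\label{thm:lower}
Let $A$ be hyperbolic.
\begin{enumerate}[(a)]
\item Suppose that \eqref{eq:U} fails, $\|A\|<\alpha$, and $\|B\|<\beta$.
For all sufficiently large $\delta$, no input and no initial state identify the plant.
\item Suppose that \eqref{eq:U} holds.
There is $C$, depending only on $(A,B)$, such that for every input, $T\ge1$, and $t\in(0,2]$, with probability at least
\[
1-Ct\bar u\,(T/\delta+1/E_0),
\]
the same record is produced by $(A,(1-t)B,x_0')\in\Theta$ for some $x_0'$.
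\end{enumerate}
\end{thm}

For $T\ge\max\{\delta/\bar u,\delta/E_0\}$, taking $t$ to be a small multiple of $\delta/(\bar uT)$ gives $r_T\ge c\delta/T$ with probability at least $1/2$.
If $\bar u/E_0$ is small, taking $t=1$ shows that a record shorter than $c\delta/\bar u$ is, with probability at least $1/2$, consistent with the unstabilizable pair $(A,0)$.
No method can certify a gain from such a record.

\subsection{Proof of Theorem~\ref{thm:rate}}
We first show that hits occur in every large set of times on which two models can disagree, and then use them to reject inaccurate models.
Put $G:=\lceil C_1\ell\rceil$, $p:=C_2\ell^2/T$, and $\epsilon:=2\delta p$, with $C_1,C_2$ chosen below.
The constant in the theorem is taken large enough that $p\le1$, $T\ge2G$, and $T\ge4(T_0+1)$.

\subsubsection{Hits in all disagreement sets}
Let $\mathcal F$ be the family of sets
\[
\{k\le T:x_i(k;\theta')-x_i(k;\theta'')>\epsilon\},\qquad 1\le i\le n,\quad\theta',\theta''\in\Theta .
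\]
It does not depend on $x_0$.
For each $i$, these sets are determined by the signs of $T+1$ polynomials of degree at most $T+1$ in $D=2n(n+m+1)$ variables.
Any $N\ge D$ polynomials of degree at most $d$ in $D$ variables realize at most $(8edN/D)^D$ sign patterns \cite{Warren,PollackRoy}.
Hence $|\mathcal F|\le e^{C\ell}$.

Split $\{G,\dots,T\}$ into residue classes modulo $G$, and put $M:=T/(8n(T_0+1)G)$.
Fix a coordinate, a side, and a class.
By Lemma~\ref{lem:dither}, the probability that some member of $\mathcal F$ contains at least $M$ times of the class, none of them a $p$-hit, is at most
\[
|\mathcal F|e^{-pM}+CT^2(1+\delta)\rho^{-G}.
\]
Since $pM\ge cC_2\ell/C_1$, we can choose $C_1$ and then $C_2$ so that this is at most $\kappa/(2nG)$.
With probability at least $1-\kappa$, none of these $2nG$ events occurs.

\subsubsection{Rejection of inaccurate models}
Let $\theta'=(A',B',x_0')\in\Sigma_T$, $\Delta:=[\,B'-B\ \ A'-A\,]$, and $\xi(k):=x(k;\theta')-x(k)$. Then
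\[
\xi(k+1)-A'\xi(k)=\Delta\begin{bmatrix}u(k)\\x(k)\end{bmatrix}.
\]
By Lemma~\ref{lem:pe} and $\|A'\|\le\alpha$, any $T_0+1$ consecutive times include one with $\|\xi(k)\|_\infty\ge c\|\Delta\|$.

Suppose that $c\|\Delta\|>\epsilon$.
The set $\{G,\dots,T\}$ contains at least $T/(4(T_0+1))$ disjoint windows of length $T_0+1$.
Thus, for some coordinate $i$, sign, and class, $\pm\xi_i(k)>\epsilon$ at $M$ or more times of that class.
By the first step, one of these times is a $p$-hit on the matching side.
At that time $x(k;\theta')$ is outside the reported cell, a contradiction.
Hence $r_T\le\epsilon/c$.
The last assertion follows from the Borel--Cantelli lemma with $\kappa=T^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For an invertible matrix $S$, the triple
\begin{equation}\label{eq:sim}
(SAS^{-1},SB,Sx_0)
\end{equation}
has trajectory $Sx(k)$.
If $S\ne I$, its matrices differ from $(A,B)$, since otherwise $S$ would fix the controllability matrix.

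(a) Some $\Lambda_i$ is empty, so $a_i(k)$ decays exponentially and $|x_i(k)|\le C$ for all inputs and initial states.
If $\delta>2C$, the only possible threshold in $[-C,C]$ is zero.
Let $S$ multiply coordinate $i$ by $1-t$ and fix the others.
For small $t>0$, the triple \eqref{eq:sim} lies in $\Theta$ and gives the same record forever.

(b) Let $\Pi_s,\Pi_u$ be the stable and unstable spectral projections of $A$, and let $A_u$ be its restriction to the unstable subspace. Then
\begin{equation}\label{eq:bdd}
\bar x(k):=\sum_{0\le j<k}A^{k-1-j}\Pi_sBu(j)-\sum_{j\ge k}A_u^{k-1-j}\Pi_uBu(j)
\end{equation}
solves $\bar x(k+1)=A\bar x(k)+Bu(k)$ and satisfies $\|\bar x(k)\|_\infty\le g\bar u$, with $g$ depending only on $(A,B)$.
Thus $x-t\bar x$ is a trajectory of $(A,(1-t)B)$.
Put $d:=tg\bar u$.
This trajectory comes from $\Theta$ and gives the same record unless $x_0$ is within $d$ of the boundary of its cube, or some $x_i(k)$ is within $d$ of a threshold.

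The first event has probability at most $nd/E_0$.
For the second, condition on all entries of $x_0$ except one on which $a_i(k)$ is largest in modulus.
Then $x_i(k)$ is uniform on an interval of length at least $cE_0\rho^k$.
Thresholds are at least $\delta$ apart, so the probability is at most $2d/\delta+Cd\rho^{-k}/E_0$.
Summing over $i$ and $k\le T$ proves the bound. \qed

\section{Identification from every initial state}\label{sec:pisot}
The initial state is now arbitrary.
An input is \emph{binary} if it takes values in $\{\pm\upsilon\}^m$, where $\upsilon:=\bar u/\sqrt m$.
It is \emph{random binary} if all its signs are independent and fair.

\subsection{Pisot sets}
\begin{dfn}
A finite set $\Lambda\subset\{z\in\mathbb C:|z|\ge1\}$ is a \emph{Pisot set} if its elements are algebraic integers and all their Galois conjugates of modulus at least one belong to $\Lambda$.
\end{dfn}
The empty set is a Pisot set, and so is a finite union of Pisot sets.
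For real $a>1$, the set $\{a\}$ is Pisot exactly when $a$ is a Pisot number, such as $2$, $7$, or $(1+\sqrt5)/2$.
There are only countably many Pisot sets.

\begin{thm}\label{thm:pisot}
Let the input be random binary.
\begin{enumerate}[(a)]
\item If no $\Lambda_i$ is a Pisot set, then for every $\delta>0$ and every $x_0$, the plant is identified almost surely.
\item If no $\Lambda_i$ is empty, the same holds for every $x_0$ and every $\delta$ outside a countable set.
\end{enumerate}
\end{thm}

Eigenvalues on the unit circle are allowed here.
The next theorem shows that the arithmetic condition is exact for a large class of state matrices.

\begin{thm}\label{thm:conv}
Let $A$ be hyperbolic, with distinct eigenvalues and $\|A\|<\alpha$.
Suppose that $n=1$ or that $A$ has an eigenvalue in the open unit disk.
If some $\Lambda_i$ is a Pisot set, then there are $\delta>0$, $B$, and $x_0$, with $(A,B)$ controllable and $(A,B,x_0)\in\Theta$, such that no binary input identifies the plant.
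\end{thm}

\subsection{Proof of Theorem~\ref{thm:pisot}}
We show in turn that the impulse response spreads modulo one, that every input pattern coincides with hits, and that these hits reject every wrong model.

\subsubsection{Spreading of the impulse response}
The following lemma is a version of Pisot's theorem, with the classical proof \cite[Ch.~I]{Salem}.

\begin{lem}\label{lem:pisot}
Let a real sequence $g$ satisfy a linear recurrence, and let $\Lambda$ be the set of poles of $\sum_{j\ge0}g(j)z^{-j-1}$ in $|z|\ge1$.
The set of $t\ne0$ with $\sum_j\langle tg(j)\rangle<\infty$ is empty if $\Lambda$ is not a Pisot set, and countable if $\Lambda$ is nonempty.
\end{lem}
\begin{proof}
Write $tg=w+\epsilon$, with $w$ integer-valued and $\epsilon$ summable.
Let $\chi$ be monic of degree $d$ with $\chi(\sigma)g=0$, so that $\chi(\sigma)w=-\chi(\sigma)\epsilon$.
In the matrix $(w(a+b))_{0\le a,b\le N}$, column operations replace each column $b\ge d$ by $((\chi(\sigma)w)(a+b-d))_a$.
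The norms of these columns are bounded and tend to zero as $b\to\infty$, uniformly in $N$.
The first $d$ columns grow at most exponentially in $N$.
By Hadamard's inequality, the determinant tends to zero.
Being an integer, it vanishes for large $N$.

Kronecker's criterion now says that $\sum w(j)z^{-j-1}$ is rational.
By Fatou's lemma on integer power series, its reduced denominator is a monic integer polynomial.
The rational function $\sum\epsilon(j)z^{-j-1}$ is bounded on $|z|>1$ and so has no pole in $|z|\ge1$.
Hence $\Lambda$ is the set of roots of that integer polynomial in $|z|\ge1$, which is a Pisot set.
If $\Lambda$ is nonempty, then $g$ is not summable, so $w$ determines $t$.
Only countably many integer sequences have rational generating functions.
\end{proof}

By controllability, $\Lambda_i$ is the set of poles in $|z|\ge1$ of row $i$ of $(zI-A)^{-1}B$.
It is the union of the corresponding sets for the entries of that row.
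For each $i$, choose an entry whose set is not Pisot in case (a), or is nonempty in case (b).
Let $g(j)$ be that entry of $A^jB$, and put $\gamma_j:=\upsilon g(j)/\delta$.
By Lemma~\ref{lem:pisot},
\begin{equation}\label{eq:div}
\sum_j\langle h\gamma_j\rangle=\infty\qquad\text{for all integers }h\ge1 .
\end{equation}
This holds for all $\delta$ in case (a), and for all but countably many $\delta$ in case (b).

Let $H_r\subset\R/\Z$ be the closure of the set of finite subset sums of $(\gamma_j)_{j\ge r}$.
We claim that $H_r=\R/\Z$ for all $r$.
The compact set $H:=\bigcap_rH_r$ contains zero.
It is closed under addition, because two of its elements can be approximated using disjoint sets of indices.
Hence it is a closed subgroup.
If it is proper, then $hH=\{0\}$ for some $h\ge1$, and by compactness $hH_r\subset(-1/4,1/4)$ for some $r$.
Represent each $h\gamma_j$, $j\ge r$, in this interval.
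By induction, every finite sum of positive representatives is below $1/4$, and every finite sum of negative ones is above $-1/4$.
This contradicts \eqref{eq:div} and proves the claim.

\subsubsection{Hits with prescribed input patterns}
Fix a coordinate $i$, a side, a rational $p\in(0,1)$, an integer $r\ge1$, and a binary word $w(-r),\dots,w(r)$.
Call $k$ \emph{good} if it is a $p$-hit and $u(k+j)=w(j)$ for $|j|\le r$.

Choose $R>r$ such that the subset sums of $(\gamma_j)_{r\le j<R}$ meet every arc of length $p/2$.
Switching the chosen input channel at time $k-1-j$ from $-\upsilon$ to $\upsilon$ moves the phase at time $k$ by $\upsilon g(j)/\delta_k$.
Since $\alpha\ge1$, we have $E_k\to\infty$ and $\delta_k\to\delta$.
Thus, for large $k$ and any earlier inputs, some choice of $u(k-R),\dots,u(k+r)$ makes $k$ good.

Put $W:=R+r+1$.
Each large multiple of $W$ is good with conditional probability at least $2^{-mW}$, given the inputs before its block.
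Almost surely, therefore, there are arbitrarily long and arbitrarily late runs of consecutive multiples of $W$ that are all good.
This holds simultaneously for the countably many choices made above.
In particular, every binary word occurs in the input.

\subsubsection{Rejection of wrong models}
Fix such an input and $\theta'=(A',B',x_0')\in\bigcap_T\Sigma_T$.
By compactness, it suffices to prove $(A',B')=(A,B)$.
Fix $i$, put $\xi(k):=x_i(k;\theta')-x_i(k)$, and let $F(z)$ be row $i$ of $(zI-A')^{-1}B'-(zI-A)^{-1}B$.
Then $|\xi(k)|\le2\delta$, and
\begin{equation}\label{eq:arx}
\chi(\sigma)\xi=(\chi F)(\sigma)u,\qquad\chi:=\chi_A\chi_{A'} .
\end{equation}

First, $F$ has no pole on the unit circle.
Let $|z|=1$ and $\chi(z)\ne0$.
Summing \eqref{eq:arx} against $z^{-j}$ over a window of length $N$ gives
\[
\sum_{j<N}z^{-j}\xi(k+j)=\sum_{j<N}z^{-j}F(z)u(k+j)+O(1),
\]
with a remainder bounded independently of $k$ and $N$.
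Choose a window on which the input matches the signs of the real parts, or of the imaginary parts, of $z^{-j}F(z)$.
One of these choices makes the sum on the right at least $\upsilon N\|F(z)\|_1/2$ in modulus.
Letting $N\to\infty$ gives $\|F(z)\|_1\le4\delta/\upsilon$, so $F$ is bounded on the circle.

We may therefore expand $F(z)=\sum_{j\in\Z}f(j)z^j$ there, with exponentially decaying coefficients.
Set $u(k)=0$ for $k<0$.
By \eqref{eq:arx}, the bounded sequence $\xi(k)-\sum_jf(j)u(k+j)$ is annihilated by $\chi(\sigma)$. Hence
\[
\xi(k)=\sum_jf(j)u(k+j)+\psi(k)+o(1)
\]
for a real trigonometric polynomial $\psi$.

Fix $r$, $w$, and $p$, and consider upper hits.
By recurrence of torus rotations, the multiples $k$ of $W$ with $|\psi(k)-\psi(0)|<p$ have bounded gaps.
Infinitely many of them are therefore good, and at those times consistency forces $\xi(k)\le2\delta p$.
Letting $k\to\infty$ and then $p\to0$ yields
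\[
\psi(0)+\sum_{|j|\le r}f(j)w(j)\le t_r:=\bar u\sum_{|j|>r}\|f(j)\| .
\]
Lower hits and the word $-w$ likewise give $\psi(0)-\sum_{|j|\le r}f(j)w(j)\ge-t_r$.
Subtracting, and matching $w$ to the signs of $f$, we obtain $\upsilon\sum_{|j|\le r}\|f(j)\|_1\le t_r$.
Since $t_r\to0$, it follows that $F=0$.

As $i$ was arbitrary, $(A')^jB'=A^jB$ for all $j\ge0$.
Thus $B'=B$ and $(A'-A)A^jB=0$ for all $j$, and controllability gives $A'=A$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
If $\Lambda_i$ is empty, apply Theorem~\ref{thm:lower}(a).
Otherwise, let $\chi$ be the product of the distinct minimal polynomials of the elements of $\Lambda_i$.
It is monic with integer coefficients, $\chi(0)\ne0$, and its roots outside $\Lambda_i$ lie in the open unit disk.
Power sums of its roots are integers, so $\langle\sum_{\lambda\in\Lambda_i}\lambda^k\rangle$ decays exponentially.

Choose an integer $b$ coprime to $\chi(0)$ with $q:=|\chi(b)|\ge2$. Then $b$ is coprime to $q$.
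The integer solution of $\chi(\sigma)w=0$ with $w(k)=b^k$ for $k<\deg\chi$ satisfies $w(k)\equiv b^k\pmod q$ for all $k$.
Hence $\langle w(k)/q\rangle\ge1/q$.
Up to an exponentially small term, $w(k)=\sum_{\lambda\in\Lambda_i}c_\lambda\lambda^k$, with $c_{\bar\lambda}=\bar c_\lambda$.

Choose eigenvectors $v_\lambda$ of $A$ with $v_{\bar\lambda}=\bar v_\lambda$, whose $i$th entry is one for $\lambda\in\Lambda_i$.
Let all columns of $B$ vanish except the first column $B_1$, and set
\[
x_0:=\frac\delta q\sum_{\lambda\in\Lambda_i}c_\lambda\lambda^rv_\lambda,\qquad
B_1:=\frac\delta\upsilon\Bigl(\sum_{\lambda\in\Lambda_i}\lambda^rv_\lambda+\zeta\sum_{\lambda\notin\Lambda_i}v_\lambda\Bigr),\qquad\zeta>0 .
\]
The pair is controllable, since the eigenvalues are distinct and $B_1$ has a nonzero component along each eigenvector.
Unstable eigenvalues outside $\Lambda_i$ do not contribute to coordinate $i$.
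We can therefore fix $r$ large and $\zeta$ small so that $\langle x_i(k)/\delta\rangle\ge1/(2q)$ for all $k\ge0$ and all binary inputs.

Both $x_0$ and $B$ are proportional to $\delta$, so $\|x(k)\|_\infty\le C\delta E_k$.
For small $\delta$, we have $\|B\|<\beta$ and $\|x_0\|_\infty<E_0$.
By \eqref{eq:step}, $x_i(k)$ then stays at least $\delta/(8q)$ away from all thresholds.

If $n=1$, the trajectory $x-t\bar x$ of $(A,(1-t)B)$, with $\bar x$ from \eqref{eq:bdd}, gives the same record for small $t$.
Otherwise, take a real $\eta\ne0$ orthogonal to the unstable subspace, so that $\eta^\top x(k)$ is bounded.
Let $S$ add $t\eta^\top x$ to coordinate $i$ of $x$.
For small $t\ne0$, the triple \eqref{eq:sim} lies in $\Theta$ and gives the same record. \qed

\section{Data-driven controller design}\label{sec:ddc}
\subsection{Design from a short accurate record}
Let $U_0$, $\tilde X_0$, $\tilde X_1$ be the input, state, and shifted state data matrices of a trajectory of length $T_0$, with every state entry known to within $\varepsilon$.
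After eliminating slack variables, the SDP of \cite{LY} with unit regularization weight is
\begin{equation}\label{eq:sdp}
\begin{gathered}
\min_{Q,P}\ \tr P+\tr(U_0YU_0^\top)+\tr Y,\qquad Y:=QP^{-1}Q^\top,\\
\text{subject to}\quad\tilde X_0Q=P\succeq I,\qquad\tilde X_1Y\tilde X_1^\top-P+I\preceq0 .
\end{gathered}
\end{equation}
Its stability check is
\begin{equation}\label{eq:check}
\hat\varepsilon^2\|Y\|+2\hat\varepsilon\|\tilde X_1Y\|<1,\qquad\hat\varepsilon:=\sqrt{nT_0}(\alpha+1)\varepsilon .
\end{equation}

\begin{lem}[{\cite[Th.~1 and Cor.~1]{LY}}]\label{lem:LY}
If a feasible point satisfies \eqref{eq:check}, then $K:=U_0QP^{-1}$ stabilizes every $(A',B')$ with $\|\tilde X_1-A'\tilde X_0-B'U_0\|\le\hat\varepsilon$.
This includes every pair with $\|A'\|\le\alpha$ that has a trajectory entrywise within $\varepsilon$ of the data.
If $(A,B)$ is controllable and the input is PE, there is $\varepsilon^*>0$, independent of the initial state, such that for $\varepsilon<\varepsilon^*$ the SDP is feasible and every optimal solution satisfies \eqref{eq:check}.
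\end{lem}
This is what the proofs in \cite{LY} establish, since they use the quantizer only through its error bound.

Applying the lemma to a raw coarse record does not help.
With $\varepsilon=\delta$ and length $T$, the residual of $(A,0)$ is at most $\sqrt T\|B\|\bar u+\sqrt{nT}(\|A\|+1)\delta$.
So if $A$ is unstable and
\begin{equation}\label{eq:raw}
\sqrt n(\alpha-\|A\|)\delta\ge\|B\|\bar u,
\end{equation}
then \eqref{eq:check} fails for every $T$.

\subsection{Refinement of a long coarse record}
Let the input repeat a PE sequence of length $T_0$ periodically.
Choose an accuracy $\varepsilon\in(0,\delta]$ and an integer $L\ge n$, and put
\[
s:=2n+1,\quad\tau:=\frac{\varepsilon}{12s},\quad\gamma:=\frac1{96s^2},\quad h:=\Bigl\lceil\log_2\frac{3\delta}\varepsilon\Bigr\rceil,\quad J_0:=(4h+1)L,\quad J:=3J_0 .
\]
Collect data up to time $T:=(J+1)T_0$.
Divide the \emph{middle} $\{J_0,\dots,2J_0-1\}$ into $4h+1$ consecutive blocks of length $L$.
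For each coordinate $i$ and offset $q\in\{0,\dots,T_0\}$, let $y(j):=x_i(q+jT_0)$.
Denote its reported interval by $[\underline y(j),\overline y(j)]$ and the center by $\hat y(j)$.

\begin{enumerate}
\item \emph{Fit backward.}
For each $\nu\in\{1,\dots,n\}$, solve the linear equations $(\hat\chi(\sigma)\hat y)(j)=0$, $J-2\nu<j\le J-\nu$, for a monic $\hat\chi$ of degree $\nu$ (Prony's method).
Skip $\nu$ if they are singular or $\hat\chi(0)=0$.
Let $\tilde y^u$ solve $\hat\chi(\sigma)\tilde y^u=0$ and agree with $\hat y$ for $J-\nu<j\le J$.
Set $\tilde y:=\tilde y^u+\tilde c$, where $\tilde c$ is the minimum of $\overline y-\tilde y^u$ over the middle.
\item \emph{Test.}
Require $|\tilde y-\hat y|\le2\delta$ on the middle.
For each block $I$ and each of the sets
\[
H^+:=\{j\in I:\overline y(j)-\tilde y(j)\le\tau\},\qquad H^-:=\{j\in I:\tilde y(j)-\underline y(j)\le\tau\},
\]
require weights $v_j\ge0$, vanishing outside that set, such that
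\begin{equation}\label{eq:test}
\max_{|z|=1}\Bigl|\sum_{j\in I}(v_j-1)z^j\Bigr|\le\gamma L .
\end{equation}
By the bounded real lemma, this is a semidefinite feasibility problem.
\item \emph{Design.}
Suppose every $(i,q)$ passes for some $\nu$.
Fix $j_*$ in the central block and take the values $\tilde y(j_*)$ as measurements of $x(j_*T_0),\dots,x((j_*+1)T_0)$.
Solve \eqref{eq:sdp}, and return $K$ if \eqref{eq:check} holds.
\end{enumerate}

The resulting certificate is deterministic. Randomness enters only in showing that it is obtained.

\begin{thm}\label{thm:design}
Consider the procedure above.
\begin{enumerate}[(a)]
\item Any returned gain stabilizes every model in $\Sigma_T$.
\item Suppose that $A$ is hyperbolic, \eqref{eq:U} holds, and $x_0$ is uniform on $[-E_0,E_0]^n$.
There is $C$ such that, if $\varepsilon<\varepsilon^*$ and $L\ge C(\delta/\varepsilon)\ell^2$, a gain is returned with probability at least $1-\kappa$.
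\end{enumerate}
\end{thm}

For fixed $\varepsilon$ and $\kappa$, part (b) needs $T=O(\delta\log^3\delta)$ as $\delta\to\infty$.
When $\bar u/E_0$ is small, this is optimal up to the logarithms by Theorem~\ref{thm:lower}(b).
The constants need not be known.
Under the assumptions of (b), trying $L=n,n+1,\dots$ with $\varepsilon=\delta/\sqrt L$ terminates for almost every $x_0$, since the failure probability of stage $L$ tends to zero.

\subsection{Proof of Theorem~\ref{thm:design}}
The proof uses a reproducing filter from structure-blind signal recovery; see \cite[Prop.~2.2]{Ostrovskii}.

\begin{lem}\label{lem:filter}
Let $V$ be a shift-invariant space of real sequences with $\dim V\le d$.
Let $I^*$ be the union of a block $I$ and its two neighbors.
For $f\in V$, $j\in I$, and real weights $w$,
\[
f(j)^2\le\frac dL\sum_{l\in I^*}f(l)^2,\qquad
\Bigl|\sum_{l\in I}w_lf(l)\Bigr|\le\sqrt{2d}\,\max_{|z|=1}\Bigl|\sum_{l\in I}w_lz^l\Bigr|\,\max_{I^*}|f| .
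\]
\end{lem}
\begin{proof}
The orthogonal projection onto the restrictions of $V$ to $\{0,\dots,L-1\}$ has trace at most $d$.
So some row $\phi$, with index $t$, has $\|\phi\|^2\le d/L$.
By shift invariance, $f(j)=\sum_{a<L}\phi_af(j-t+a)$.
The Cauchy--Schwarz inequality gives the first bound.
For the second, the sum is the inner product of $w*\phi$ with fewer than $2L$ values of $f$ on $I^*$.
Parseval's identity bounds $\|w*\phi\|$ by $\|\phi\|\max_{|z|=1}|\sum w_lz^l|$.
\end{proof}

\subsubsection{Validity of the certificate}
Take any model in $\Sigma_T$, define $y$ from its trajectory, and put $\xi:=y-\tilde y$.
Since the input is periodic, $y$ is annihilated by $\sigma-1$ times a polynomial of degree $n$ in $\sigma$.
Hence $\xi$ and the constants lie in a shift-invariant space of dimension at most $s$.
Products of pairs from that space span a shift-invariant space of dimension at most $s^2$.

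Suppose that $|\xi|\le M$ on five consecutive blocks, with $M\ge2\varepsilon$, and let $I$ be one of the inner three.
The sequences $f^\pm:=(\pm\xi-\tau)(\pm\xi+M)$ satisfy $|f^\pm|\le2M^2$ on the five blocks and $f^\pm\le0$ on $H^\pm$.
By \eqref{eq:test} and Lemma~\ref{lem:filter},
\[
\frac1L\sum_If^\pm\le\frac1L\sum_{j\in I}(1-v_j)f^\pm(j)\le4s\gamma M^2 .
\]
Since $f^++f^-=2\xi^2-2\tau M$, the mean of $\xi^2$ on $I$ is at most $\tau M+4s\gamma M^2$.
On the central one of the five blocks, Lemma~\ref{lem:filter} now gives
\[
\xi^2\le3s(\tau M+4s\gamma M^2)\le M^2/4 .
\]
Initially $|\xi|\le3\delta\le2^h\varepsilon$ on all $4h+1$ blocks.
After $h$ such halvings, each losing two blocks at either end, $|\xi(j_*)|\le\varepsilon$.
Lemma~\ref{lem:LY} proves (a).

\subsubsection{Accuracy of the backward fit}
Hyperbolicity gives a periodic trajectory $x^p$ for the given input.
Splitting $x-x^p$ into stable and unstable parts, write $y=c_0+y^s+y^u$, where $c_0:=x^p_i(q)$ and $|y^s(j)|\le C\rho^{-j}$.
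Here and below, $\rho>1$ is decreased as needed.
As $x_0$ ranges over $\R^n$, the sequences $y^u$ form a shift-invariant space, which is nonzero by \eqref{eq:U}.
It is the solution space of $\chi(\sigma)y^u=0$ for a monic $\chi$ of degree $\nu\in\{1,\dots,n\}$ whose roots lie outside the closed unit disk.
We analyze step~1 for this $\nu$.

Let $\mathcal H(j):=(y^u(j+a+b))_{0\le a,b<\nu}$.
Then $\mathcal H(j)=\mathcal C^j\mathcal H(0)$, where $\mathcal C$ is the companion matrix of $\chi$.
The determinant of $\mathcal H(0)$ is a polynomial of degree at most $n$ in $x_0$.
It is nonzero, as the initial values $(0,\dots,0,1)$ show.
By the Remez inequality \cite{Brudnyi}, such a polynomial has modulus at most $t$ with probability at most $Ct^{1/n}$.
Thus, with probability at least $1-\kappa/2$,
\[
\|\mathcal H(j)^{-1}\|\le C\kappa^{-n}\rho^{-j}\qquad\text{for all }i,q,j .
\]

We have $\hat y-y^u=O(1+\delta)$.
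The equations in step~1 therefore have matrix $\mathcal H(J-2\nu+1)+O(1+\delta)$, and $\chi$ solves them with residual $O(1+\delta)$.
Since $J\ge L\ge C\ell^2$, they are nonsingular and $\hat\chi$ lies in any prescribed neighborhood of $\chi$, provided the constant in the theorem is large.

The sequence $\psi:=\hat\chi(\sigma)y^u$ solves $\chi(\sigma)\psi=0$ and is $O(1+\delta)$ for $J-2\nu<j\le J-\nu$.
Running this recurrence backward gives $|\psi(j)|\le C(1+\delta)\rho^{j-J}$ for $j\le J$.
Next, $\hat\chi(\sigma)(y^u-\tilde y^u)=\psi$, with terminal values $O(1+\delta)$.
This recurrence is exponentially stable in backward time, uniformly for $\hat\chi$ near $\chi$.
Hence $|y^u(j)-\tilde y^u(j)|\le C(1+\delta)\rho^{j-J}$.
Using $1/\varepsilon\le T/\delta\le e^\ell$, we conclude that on the middle
\begin{equation}\label{eq:fit}
|y-\tilde y^u-c_0|\le C(1+\delta)\rho^{-J_0}\le\tau/8 .
\end{equation}

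\subsubsection{Success of the test}
Put $p:=\tau/(8\delta)$ and $G:=\lceil C_1\ell\rceil$.
Fix $(i,q)$, a block, and a side.
Let $v_j:=1/p$ if $q+jT_0$ is a $p$-hit, and $v_j:=0$ otherwise.
Split the block into $G$ residue classes, each with at most $2L/G$ elements.
Fix $z$ on the unit circle.
By Lemma~\ref{lem:dither} and Bernstein's tail bound, the real or imaginary part of $\sum(v_j-1)z^j$ over one class exceeds $\gamma L/(4G)$ in modulus with probability at most
\[
4e^{-cpL/G}+CT^2(1+\delta)\rho^{-G}.
\]
By Bernstein's derivative inequality, a polynomial of degree less than $L$ is bounded on the circle by twice its maximum over the $7L$th roots of unity.
Taking $z$ among these roots, there are at most $CT^2$ events to exclude.
Choose $C_1$ large, and then the constant in the theorem large.
With probability at least $1-\kappa/2$, all these weights satisfy \eqref{eq:test}.

In particular, the middle contains an upper hit, at which $\overline y-y\le\tau/4$.
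By \eqref{eq:fit}, $c_0-\tau/8\le\tilde c\le c_0+3\tau/8$, so $|\tilde y-y|\le\tau/2$ on the middle.
All upper and lower hits therefore belong to $H^+$ and $H^-$, respectively, and step~2 succeeds.
The refined data have error at most $\varepsilon<\varepsilon^*$, so Lemma~\ref{lem:LY} proves (b). \qed

\section{Examples}\label{sec:ex}
The system simulated in \cite{LY} is
\[
A=\begin{bmatrix}2&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad\alpha=3,\quad\beta=1.5,\quad E_0=\bar u=1 .
\]
Its eigenvalues are $\varphi=(1+\sqrt5)/2$ and $-1/\varphi$, and $\Lambda_1=\Lambda_2=\{\varphi\}$.
By \eqref{eq:raw}, the check on raw data fails at every length when $\delta\ge1.86$.
Theorems~\ref{thm:rate} and~\ref{thm:design} apply at every $\delta$.

Since $\varphi$ is a Pisot number, binary inputs can fail even at the value $\delta=0.01$ used in \cite{LY}.
Take $x_0=(0.998,0.998)^\top$ and any input with values $\pm1$.
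Since $A(1,1)^\top\equiv3(1,1)^\top\pmod5$, neither entry of the integer vector $500x(k)$ is ever divisible by five.
Thus $\langle x_i(k)/\delta\rangle\ge1/5$.
As $x(k)/E_k\to0$, \eqref{eq:step} keeps the state uniformly away from the thresholds for large $k$.
It never lies on one: this is immediate for $k=0$, and for $k\ge1$ all nonzero thresholds are irrational.
By \eqref{eq:bdd}, $(A,(1-t)B)$ is consistent forever for small $t>0$.
In contrast, $1.001\varphi$ is not an algebraic integer, so a random binary input almost surely identifies $(1.001A,B)$ from any given initial state.

The obstruction can also prevent stabilization.
Take $x(k+1)=7x(k)+u(k)$ with $x_0=1/2$, $\alpha=8$, $\beta=E_0=\bar u=1$, and $\delta=7^r$ for an integer $r\ge11$.
For any binary input, $x':=x-2\bar x$ is a trajectory of the pair $(7,-1)$ with $|x'-x|\le1/3$.
For $k<r$, both trajectories lie in $(0,\delta/7]$, which contains no threshold.
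For $k\ge r$, we have $\langle x(k)/\delta\rangle\ge1/3$ and $|x(k)|/E_k\le\frac23(\frac78)^k<\frac16$, so $x(k)$ is at least $\delta/12$ from every threshold.
The two records coincide forever, and no gain stabilizes both $(7,1)$ and $(7,-1)$.
If the pole is moved to $7.01$, Theorem~\ref{thm:pisot} applies at every $\delta$.

\section{Conclusion}\label{sec:end}
For a controllable plant whose coordinates all see an exponentially unstable mode, a long uniformly exciting experiment replaces fine quantization from almost every initial state.
For hyperbolic plants, the exchange between the two is linear up to logarithms, and a periodic input yields a gain with a deterministic certificate.
With random binary inputs, only Pisot sets of modes can prevent identification from a given initial state.

These results concern noise-free open-loop experiments, in which the state and the number of cells can grow exponentially.
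We have not treated process noise or the measurement-dependent range update of \cite{LY}.
Also open are a convergence rate in Theorem~\ref{thm:pisot}, the exact logarithmic factors, and the converse of Theorem~\ref{thm:pisot}(a) outside the class in Theorem~\ref{thm:conv}.

\end{document}
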